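# Optimization and Information: Sharp Divergence Bounds for Finite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast gradient-based training can move a deep network away from its Gaussian initialization in KL divergence, the quantity that controls PAC-Bayesian generalization bounds. Hu and Huang (2023) bounded this divergence after training time $t$ by $O(t+t^2)$, for infinite width and infinitesimal step size, with constants that depend on the training set. For nonnegative losses and activations with four bounded derivatives, we prove the bound $O(t^{4/3})$ at finite width and finite step size. The constant does not depend on the data or the sample size, and width $\tilde O(t^2)$ suffices. The bound improves to $O(t^{k/(k-1)})$ with $k$ derivatives, and to $O(t\log^2t)$ for activations such as tanh and softplus. These rates are optimal at every depth: the exponent $k/(k-1)$ cannot be lowered, and the worst-case divergence of a wide tanh network has exactly the order $t\log^2t$.

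## 1 Introduction

Deep neural networks can fit random labels, so the size of the model class does not explain why they generalize. A more promising explanation is that a limited amount of training extracts a limited amount of information from the data. PAC-Bayesian theory makes this precise. It bounds the generalization gap in terms of $D_{\rm KL}(q_t\|p)/m$, where $p$ is the law of the random initialization, $q_t$ is the law of the parameters after training time $t$, and $m$ is the sample size.

Hu and Huang [10] analyzed this divergence for infinitely wide networks under gradient flow. Their Theorem 5 and Corollary 6 give $D_{\rm KL}(q_t\|p)=O(t+t^2)$ on a fixed training set. They name infinite width and infinitesimal step size as limitations of the analysis. A generalization bound also needs constants that stay bounded as the sample grows. This leads to our first question: **Q1 –** *Can the divergence be bounded at finite width and finite step size, uniformly over the data?*

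Even with such constants, a quadratic bound is informative only for $t=o(\sqrt m)$. The second question is: **Q2 –** *What is the true growth rate of the divergence?*

The same corollary shows that importance sampling of the Bayesian posterior with proposal $q_t$ has efficiency at least of order $\exp(-O(t+t^2))$. The last question is: **Q3 –** *Can this quadratic exponent be lowered as well?*

Our contributions are as follows.

1) We bound the divergence for networks of any fixed depth and finite width $n$, under gradient flow or gradient descent. The constants depend only on the depth and on regularity bounds for the activation and the loss. The loss need not be convex, and the neural tangent kernel (NTK) may be singular. The bounds hold up to time nearly linear in $n$.

2) Once $n$ exceeds $t^2$ by a polylogarithmic factor, the divergence is $O(t^{k/(k-1)})$ for activations with $k\ge4$ bounded derivatives, and $O(t\log^2t)$ for the usual analytic activations. The same rates hold with high probability for the log-density ratio at a single trained network.

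3) We prove matching lower bounds at every depth, with the logistic loss and three-dimensional inputs.

4) We show that the quadratic exponent in the sampling efficiency is already optimal.

## 2 Background

This section fixes the setting and recalls two standard tools. Appendix A compares our results with earlier work.

**Problem Setup** The training set is $S=\{(u_a,z_a)\}_{a=1}^m$, with inputs $u_a\in\mathbb R^{n_0}$ satisfying $|u_a|\le1$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The network output on $u_a$ is $f_a(\theta)$, and the prior $p$ is the standard Gaussian law on parameters. Training minimizes
$$\mathcal L(\theta)=\frac1m\sum_{a=1}^m\ell(f_a(\theta),z_a).$$
The loss is summed rather than averaged in [10], which only rescales time. Performance is measured by a second, arbitrary loss with values in $[0,1]$. Its empirical and expected risks are $r(\theta)$ and $R(\theta)$.

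**PAC-Bayesian Bounds** Let ${\rm kl}$ denote the KL divergence between Bernoulli laws.

**Theorem 1** (Maurer [14])**.** *Let $S$ be i.i.d. with $m\ge8$. For each fixed $\theta$, $\mathbb E_S\,e^{m\,{\rm kl}(r(\theta)\|R(\theta))}\le2\sqrt m$. With probability at least $1-\delta$, every distribution $q$ satisfies*
$${\rm kl}(\mathbb E_qr\,\|\,\mathbb E_qR)\le\frac{D_{\rm KL}(q\|p)+\log(2\sqrt m/\delta)}m.$$

**Gaussian Calculus** The number operator of $p$ is $NF=\theta\cdot\nabla F-\operatorname{Tr}\nabla^2F$. Let $F=\sum_{j\ge0}F_j$ be the Hermite expansion of $F$, grouped by degree. If the derivatives involved are continuous and polynomially bounded, then [18, Chapter 1]
$$(NF)_j=jF_j,\qquad \mathbb E_p|\nabla^iF|^2=\sum_jj(j-1)\cdots(j-i+1)\,\mathbb E_pF_j^2.\tag{1}$$

## 3 Divergence Along a Training Path

Let $\theta_\tau$ follow gradient descent, $\theta_{\tau+\eta}=\theta_\tau-\eta\nabla\mathcal L(\theta_\tau)$, or gradient flow, which we treat as the case $\eta=0$. For $\eta>0$, times are multiples of $\eta$, and $\int_0^t\cdot\,d\tau$ means $\eta\sum_{\tau=0,\eta,\dots,t-\eta}$.

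Draw $\theta_0$ from $p$ conditioned on a set $\Omega$, and let $q_t$ be the law of $\theta_t$. Suppose that $\theta_0\mapsto\theta_t$ is $C^1$, and is injective with positive Jacobian determinant on $\Omega$. A change of variables gives the energy–entropy decomposition used in [10, 4]:
$$\log\frac{q_t(\theta_t)}{p(\theta_t)}=\Delta V-\Delta S-\log p(\Omega),\qquad \Delta V=\frac{|\theta_t|^2-|\theta_0|^2}2,\quad \Delta S=\log\det\frac{\partial\theta_t}{\partial\theta_0}.\tag{2}$$
If $\eta\|\nabla^2\mathcal L\|_{\rm op}\le1/2$ along the path, then
$$\Delta V-\Delta S\le\int_0^t\Big(-N\mathcal L+\frac\eta2|\nabla\mathcal L|^2+\eta|\nabla^2\mathcal L|^2\Big)(\theta_\tau)\,d\tau.\tag{3}$$
For the flow, (3) is an equality by Liouville's formula. For $\eta>0$, expand $|\theta_{\tau+\eta}|^2$ and apply $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\eta\nabla^2\mathcal L$, as in [4].

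For $\rho\in\mathbb R^m$, put
$$g_\rho=\frac1m\sum_a\rho_af_a,\qquad\|\rho\|_m^2=\frac1m\sum_a\rho_a^2.$$
Let $\rho_\tau=(\ell'(f_a(\theta_\tau),z_a))_a$ be the residual vector. Holding it fixed when differentiating, we have at $\theta_\tau$
$$\nabla\mathcal L=\nabla g_{\rho_\tau},\qquad N\mathcal L=Ng_{\rho_\tau}-\frac1m\sum_a\ell''(f_a,z_a)|\nabla f_a|^2.\tag{4}$$
The only term in (3) that can grow with time is $Ng_{\rho_\tau}(\theta_\tau)$. Keeping energy and entropy together in this term lets us use the spectral formula (1).

## 4 Finite-Width Neural Network

### 4.1 Network Definition

We use the network of [10], with depth $d\ge2$ and hidden width $n\ge n_0$. The first-layer scaling is absorbed into the input $u$:
$$y_1=W_1u,\qquad x_i=\sigma(y_i),\qquad y_{i+1}=n^{-1/2}W_{i+1}x_i,\qquad f=y_d\in\mathbb R.$$
All layers are trained. Put $\kappa(\theta)=\max\{1,\max_i\|W_i\|_{\rm op}/\sqrt n\}$. We assume the following for some $A\ge1$ and some integer $k\ge4$.

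- **(A1)** $\sigma\in C^k$, $|\sigma(0)|\le A$, and $\|\sigma^{(j)}\|_\infty\le A^jj!$ for $1\le j\le k$.
- **(A2)** For every label $z$, the function $\ell(\cdot,z)$ is $C^2$ and nonnegative, with $\ell(0,z)\le A$ and $|\ell''|\le A$.

We call $\sigma$ *analytic* if (A1) holds for all $k$ with the same $A$. By Cauchy's estimates, this is the case when $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Examples are tanh, sigmoid, softplus and GELU.

The letters $c,C$ denote positive constants that depend only on $d$ and $A$ and may change from line to line. In particular, they do not depend on $k,m,n,t$ or $S$. We consider two training schemes.

- **Gradient flow**, started from $p$ itself, so that $\Omega$ is the whole space.
- **Gradient descent** with $\eta\le c/L_n$, where $L_n=1+\min\{\sup|\ell'|,\log n\}$. It starts from $p$ conditioned on $\Omega=\{\kappa\le3,\ \mathcal L\le\log^2n\}$.

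In the second scheme $p(\Omega)\to1$ as $n\to\infty$, uniformly in $S$. A Lipschitz loss allows a constant step size.

### 4.2 An Interpolation Inequality

The first ingredient says that a residual producing a small training gradient also makes $\nabla Ng_\rho$ small. Let $\lambda_{\min}$ be the smallest eigenvalue of the matrix $\big(\frac1m\mathbb E_p\langle\nabla f_a,\nabla f_b\rangle\big)_{a,b}$.

**Theorem 2.** *The inequality*
$$\big(\mathbb E_p|\nabla Ng_\rho|^2\big)^{1/2}\le\Gamma\,\|\rho\|_m^{1-\vartheta}\big(\mathbb E_p|\nabla g_\rho|^2\big)^{\vartheta/2}\qquad(\rho\in\mathbb R^m)\tag{5}$$
*holds with $(\Gamma,\vartheta)=\big(Ck^2,\frac{k-3}{k-1}\big)$ if $k\le n$. It holds with $(\Gamma,\vartheta)=(C\lambda_{\min}^{-1/2},1)$ if $\lambda_{\min}>0$.*

### 4.3 Stability at Finite Width

The second ingredient transfers (5) from the prior to the training path. Call a nonnegative function $Z$ of $\theta\sim p$ *tame* if $\|Z\|_{L^q(p)}\le Cq^C$ for all $q\ge1$. Like $C$, the letter $Z$ may denote a different tame variable at each occurrence, and we take $Z\ge1$.

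**Theorem 3.** *There is $\gamma=\gamma(d,A)\ge1$ such that the following holds for $n\ge C$, with*
$$\epsilon=n^{-1/2}\log^\gamma n\le1.$$
*For every $S$ there is a tame $Z=Z(\theta)$ such that, simultaneously for all $\|\rho\|_m\le1$ and all $v$, with $\bar\kappa=\kappa(\theta)+|v|/\sqrt n$,*
$$|g_\rho(\theta)|+|Ng_\rho(\theta)|\le Z,\tag{6}$$
$$|\nabla g_\rho(\theta+v)-\nabla g_\rho(\theta)|\le Z\bar\kappa^C\epsilon|v|,\tag{7}$$
$$|Ng_\rho(\theta+v)-Ng_\rho(\theta)-\nabla Ng_\rho(\theta)\cdot v|\le Z\bar\kappa^C\epsilon|v|^2,\tag{8}$$
$$\big||\nabla F(\theta)|^2-\mathbb E_p|\nabla F|^2\big|\le Z\epsilon\qquad\text{for }F\in\{g_\rho,Ng_\rho\}.\tag{9}$$

### 4.4 The Divergence Bound

Because the loss is nonnegative, the parameters move a distance $O(\sqrt t)$ and the gradient has average size $O(t^{-1/2})$. Theorems 2 and 3 then suggest that $Ng_{\rho_\tau}(\theta_\tau)$ has average size $O(t^{(1-\vartheta)/2})$. Our main theorem confirms this.

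**Theorem 4.** *Assume (A1) and (A2), and let $n\ge C$ and $1\le t\le\epsilon^{-2}$. For either training scheme and every training set, there is a tame $Z=Z(\theta_0)$ such that*
$$\log\frac{q_t(\theta_t)}{p(\theta_t)}\le Z\,\Psi,\qquad\text{and hence}\qquad D_{\rm KL}(q_t\|p)\le C\,\Psi.$$
*Here $\Psi$ may be any of the following:*

*(a) $\Psi=k^2\,t^{k/(k-1)}(1+\epsilon t)^{(k-3)/(k-1)}$, if $k\le n$;*

*(b) $\Psi=t\log^2(e+t)\,(1+\epsilon t)$, if $\sigma$ is analytic;*

*(c) $\Psi=\lambda_{\min}^{-1/2}\,t\,(1+\epsilon t)$, if $\lambda_{\min}>0$.*

When $n\ge t^2\log^{2\gamma}n$, the factor $1+\epsilon t$ is at most $2$. The comparison with [10] is then as follows.

| Result | Activation | Width, step size | Constant depends on $S$ | Divergence |
|---|---|---|---|---|
| [10, Corollary 6] | 4 derivatives | infinite, infinitesimal | yes | $t+t^2$ |
| Theorem 4(c) | 4 derivatives | finite, finite | through $\lambda_{\min}$ | $t$ |
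| Theorem 4(a) | 4 derivatives | finite, finite | no | $t^{4/3}$ |
| Theorem 4(b) | analytic | finite, finite | no | $t\log^2(e+t)$ |

Over the whole range $t\le n/\log^{2\gamma}n$, part (a) with $k=4$ still gives $Ct^{3/2}$. By Fatou's lemma, parts (a) and (b) with $\epsilon=0$ also bound the infinite-width divergence of [10], which is the expectation of the limit in law of $\Delta V-\Delta S$.

**Corollary 5.** *In the setting of Theorem 4, let $S$ be i.i.d. with $m\ge8$. With probability at least $1-\delta$ over $S$,*
$${\rm kl}(\mathbb E_{q_t}r\,\|\,\mathbb E_{q_t}R)\le\frac{C\Psi+\log(2\sqrt m/\delta)}m.$$
*With probability at least $1-\delta$ over $(S,\theta_0)$, the single trained network satisfies*
$${\rm kl}(r(\theta_t)\,\|\,R(\theta_t))\le\frac{C\Psi\log^C(e/\delta)+\log(4\sqrt m/\delta)}m.$$

For sufficiently wide networks, the right-hand sides vanish when $t=o(m^{3/4})$. For analytic activations they vanish when $t=o(m/\log^2m)$. The corollary applies to the 0–1 loss without any margin condition.

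## 5 Optimality

### 5.1 Growth of the Divergence

The superlinear factors in Theorem 4(a) and (b) are necessary.

**Theorem 6.** *Fix $d\ge2$, $n_0=3$ and $\ell(y,z)=\log(1+e^{-zy})$. Use gradient flow, or gradient descent with a fixed admissible step size.*

*(a) Let $\sigma=\tanh$. For every sufficiently large $t$ there is a training set with*
$$\liminf_{n\to\infty}D_{\rm KL}(q_t\|p)\ge c\,t\log^2t.$$

*(b) Let $k\ge4$ and $\sigma(y)=\sum_{i\ge1}i^{-2}2^{-ik}\sin(2^iy)$, which satisfies (A1) with $A=2$. For every sufficiently large $t$ there is a training set with*
$$\liminf_{n\to\infty}D_{\rm KL}(q_t\|p)\ge t^{k/(k-1)-o(1)}.$$

The training sets consist of points on a small circle with alternating labels. Repeating every point equally often leaves $\mathcal L$ unchanged, so the sample size can be taken arbitrarily large.

### 5.2 Sampling Efficiency

Let $p_\lambda\propto e^{-\lambda r}p$ be the Gibbs posterior. The sampling efficiency of [10] is ${\rm eff}_\lambda=1/(1+D_{\chi^2}(p_\lambda\|q_t))$. A nonnegative loss does not improve its exponent.

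**Proposition 7.** *For a tanh network trained by gradient flow on one unit-norm example with the logistic loss,*
$$\limsup_{n\to\infty}{\rm eff}_\lambda\le4e^{2\lambda}e^{-ct^2}.$$

## 6 Conclusion

We bounded the divergence between a trained network and its initialization at finite width and finite step size, uniformly over training sets. For wide networks, the worst-case growth is set by the smoothness of the activation: the exponent is $k/(k-1)$ with $k$ derivatives, and the rate is $t\log^2t$ for tanh. We do not know whether the factor involving $\epsilon t$ is necessary for $\sqrt n\ll t\ll n$.

## A Related Works

**PAC-Bayes for Deterministic Training** The closest works are [10] and Clerico et al. [4]. The latter proves single-network bounds in terms of (2), including for finite step sizes. For deep networks, its rigorous estimate of the energy term is $O_p(\sqrt n)$, and width independence is left as a heuristic. Theorem 4 bounds the whole expression independently of the width. Tracking entropy along gradient descent appears earlier in [9], and the formula for the density of a flow on Gaussian space is classical [5]. Other approaches add noise during training [17] or place a posterior around the final iterate [1]. They bound a different divergence.

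**Stability and Uniform Convergence** For smooth or Lipschitz evaluation losses, generalization bounds are available through stability [20, 21], trajectory kernels [3], description length [7] and kernel approximation [23]. Several already have order $t/m$ or $\sqrt{t/m}$, and we do not improve on them for such losses. They do not bound $D_{\rm KL}(q_t\|p)$, which controls every bounded loss.

**Finite-Width Approximation** Quantitative Gaussian approximations of trained networks are given in [16, 15]. They concern network outputs in Wasserstein distance, which does not control the divergence between parameter laws.

**Hessian of Wide Networks** The limiting trace and Frobenius norm of the Hessian were found in [12]. We take from [13] the idea of controlling curvature through sup-norms of backpropagated vectors, and apply it to $Nf$. The displacement bound $O(\sqrt t)$ is standard; see [20]. Our lower bounds use the Hermite description of kernels in [6].

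## B Scope of the Assumptions

1. Corollary 6 of [10] assumes bounded $\ell'$ and $\ell''$. We drop the bound on $\ell'$, which admits the square loss, and require a lower bound on $\ell$ instead. Some such requirement is needed. With one example and $\ell(y)=-y$, the infinite-width output is a Gaussian whose mean moves linearly in $t$, so its divergence is of order $t^2$.

2. The conditioning on $\Omega$ makes gradient descent injective. It amounts to redrawing the initialization on a rare event. The prior remains $p$.

3. ReLU is not covered, and we have not optimized the dependence on depth.

4. Theorem 6 is a lower bound on the divergence, not on the generalization gap. We prove no finite-width lower bound on the sampling efficiency.

## C Analysis of Finite-Width Network

Sums, products and fixed powers of boundedly many tame variables are tame. By Minkowski's inequality, so is the root mean square of any number of variables that are tame with a common constant. The maximum of $n$ such variables is at most $Z\log^Cn$, as one sees by taking moments of order $q+\log n$.

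We use two Gaussian inequalities. A standard Gaussian matrix with at most $n$ rows and columns satisfies $\Pr(\|W\|_{\rm op}>2\sqrt n+x)\le e^{-x^2/2}$ [8]. Hence
$$p(\kappa>3)\le de^{-n/2},\qquad\|\kappa\|_{L^q}\le C(1+\sqrt{q/n}).\tag{10}$$
For integrable, locally Lipschitz $F$ and $q\ge1$, Pisier's inequality [19] gives
$$\|F-\mathbb E_pF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.\tag{11}$$

We first bound the full derivative tensors of the network independently of the width. For a vector-valued function $H$ of $\theta$, let $[H]_j=\sup_{|w|=1}|\nabla^j(w\cdot H)|$.

**Lemma 8.** *At every $\theta$, we have $|x_i|\le(2A\kappa)^i\sqrt n$ and $[y_i]_j\le j!\,(6A\kappa)^{dj}$ for $1\le j\le k$. In particular, $|\nabla^jf|\le j!\,(6A\kappa)^{dj}$.*

*Proof of Lemma 8.* The first claim follows by induction from $|y_1|\le\kappa\sqrt n$, $|x_i|\le A\sqrt n+A|y_i|$ and $|y_{i+1}|\le\kappa|x_i|$.

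Set $s=(6A\kappa)^{-d}$ and $P_H=\sum_{j=1}^k[H]_js^j/j!$. Then $P_{y_1}\le s$.

By Faà di Bruno's formula, $\nabla^j(w\cdot x_i)$ is the sum, over partitions $\pi$ of $\{1,\dots,j\}$, of the tensors
$$\sum_\alpha w_\alpha\,\sigma^{(|\pi|)}(y_{i,\alpha})\bigotimes_{B\in\pi}\nabla^{|B|}y_{i,\alpha}.$$
Let $T_B$ be the linear map $w\mapsto\nabla^{|B|}(w\cdot y_i)$, whose operator norm is $[y_i]_{|B|}$. The displayed tensor is the image under $\bigotimes_BT_B$ of $\sum_\alpha w_\alpha\sigma^{(|\pi|)}(y_{i,\alpha})\,e_\alpha^{\otimes|\pi|}$. For $|w|=1$, its norm is therefore at most $A^{|\pi|}|\pi|!\prod_B[y_i]_{|B|}$. Summing over partitions with $b$ blocks by the exponential formula gives
$$P_{x_i}\le\sum_{b=1}^k(AP_{y_i})^b\le2AP_{y_i}\qquad\text{if }AP_{y_i}\le\tfrac12.$$

The function $w\cdot y_{i+1}$ is linear in $W_{i+1}$, and $x_i$ does not depend on $W_{i+1}$. Its $j$th derivative thus has one term in which $W_{i+1}$ is not differentiated, of norm at most $\kappa[x_i]_j$. The other $j$ terms are rearrangements of $n^{-1/2}w\otimes\nabla^{j-1}x_i$. Each has norm at most $[x_i]_{j-1}$ if $j\ge2$, and norm $|x_i|/\sqrt n$ if $j=1$. Hence
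$$P_{y_{i+1}}\le(\kappa+s)P_{x_i}+(2A\kappa)^is.$$
Induction gives $P_{y_i}\le(6A\kappa)^{i-1}s\le1/(6A)$ for all $i\le d$. Therefore $[y_i]_j\le j!\,s^{-j}$. $\square$

*Proof of Theorem 2.* Let $E_j=\mathbb E_p(g_\rho)_j^2$. By (1),
$$\mathbb E_p|\nabla g_\rho|^2=\sum_jjE_j,\qquad\mathbb E_p|\nabla Ng_\rho|^2=\sum_jj^3E_j.$$
Lemma 8 and (10) give $\mathbb E_p|\nabla^kg_\rho|^2\le(Ck)^{2k}\|\rho\|_m^2$ when $k\le n$. Splitting the sum at $j=2k$ and using (1) again,
$$\sum_jj^kE_j\le(2k)^{k-1}\mathbb E_p|\nabla g_\rho|^2+2^k\,\mathbb E_p|\nabla^kg_\rho|^2\le(Ck)^{2k}\|\rho\|_m^2.$$
For $\vartheta=\frac{k-3}{k-1}$ we have $3=\vartheta+(1-\vartheta)k$. Hölder's inequality now gives (5), with constant $(Ck)^{2k/(k-1)}\le C'k^2$.

Since $j^3=j(j-1)(j-2)+3j(j-1)+j$, Lemma 8 also gives
$$\mathbb E_p|\nabla Ng_\rho|^2\le C\|\rho\|_m^2.\tag{12}$$
The second claim follows from $\mathbb E_p|\nabla g_\rho|^2\ge\lambda_{\min}\|\rho\|_m^2$. Since $\lambda_{\min}\le C$, we may take $\Gamma\ge1$ in both cases. $\square$

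*Proof of Theorem 3.* It suffices to prove (6)–(8) for the output $f$ on a single input. The statements for $g_\rho$ then follow by Cauchy–Schwarz, taking for $Z$ the root mean square of the variables attached to the $m$ inputs.

*Step 1: a forward recursion for $Nf$.* Write $\bar W_i=W_i/\sqrt n$. Let $\zeta_i=Ny_i$ and $h_i=x_i+Nx_i$, with $N$ acting coordinatewise. Let $G_i$ be the Gram matrix of the gradients of the coordinates of $y_i$. Then $\zeta_1=y_1$ and $G_1=|u|^2I$. The chain and product rules give
$$\begin{aligned}
&x_i=\sigma(y_i),\qquad\dot x_i=\sigma'(y_i),\qquad\xi_i=\text{the diagonal of }G_i,\\
&h_i=\sigma(y_i)+\sigma'(y_i)\odot\zeta_i-\sigma''(y_i)\odot\xi_i,\\
&y_{i+1}=\bar W_{i+1}x_i,\qquad\zeta_{i+1}=\bar W_{i+1}h_i,\\
&G_{i+1}=n^{-1}|x_i|^2I+\bar W_{i+1}\operatorname{diag}(\dot x_i)\,G_i\operatorname{diag}(\dot x_i)\,\bar W_{i+1}^\top.
\end{aligned}\tag{13}$$
We regard (13) as a computational graph with output $\zeta_d=Nf$. Its *hidden nodes* are the variables with index $i<d$. By Lemma 8 and induction, $\|G_i\|_{\rm op}=[y_i]_1^2\le C\kappa^C$, and every vector node has norm at most $C\kappa^C\sqrt n$.

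The matrix $W_{i+1}$ is independent of $x_i$ and $h_i$. Each coordinate of $y_{i+1}$ or $\zeta_{i+1}$ is therefore a standard normal variable times $|x_i|/\sqrt n$ or $|h_i|/\sqrt n$, so its absolute value is tame. The same holds for $\zeta_1=W_1u$. This proves (6), and also shows that
$$\beta:=1+\max_{i<d}\|\zeta_i(\theta)\|_\infty\le Z\log^Cn.$$

*Step 2: first differences.* Let $\delta X=X(\theta+v)-X(\theta)$, and let $\lesssim$ hide a factor $C(\bar\kappa\beta)^C$. The size bounds of Step 1 hold at both points with $\bar\kappa$ in place of $\kappa$. We claim that
$$|\delta X|\lesssim|v|\qquad\text{for every node }X.\tag{14}$$
This is clear for $y_1,\zeta_1,G_1$, and we proceed along (13).

- The maps defining $x_i,\dot x_i,\xi_i$ are $C$-Lipschitz.
- For $h_i$, use $|\delta(\sigma'(y_i)\odot\zeta_i)|\le A|\delta\zeta_i|+C\beta|\delta y_i|$. The product with $\xi_i$ is treated in the same way, since $\|\xi_i\|_\infty\lesssim1$.
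- For $y_{i+1}$ and $\zeta_{i+1}$, use $|\delta\bar W_{i+1}|\le|v|/\sqrt n$ and $|x_i|,|h_i|\lesssim\sqrt n$.
- The first term of $G_{i+1}$ changes by $n^{-1/2}\big|\delta|x_i|^2\big|\lesssim|v|$. In the second term, change one factor at a time, and bound the remaining factors in operator norm.

The same estimates show that, at $\theta$, the derivative of each node with respect to its parent nodes has operator norm at most $C(\kappa\beta)^C$.

*Step 3: backpropagated sensitivities.* For a node $X$, let $X^*$ be the gradient of $\zeta_d$ with respect to an additive perturbation of $X$, evaluated at $\theta$. For a hidden vector node,
$$X^*=n^{-1/2}J_X^\top W_d^\top,\qquad J_X=\partial h_{d-1}/\partial X.$$
The matrix $J_X$ is independent of $W_d$, and $\|J_X\|_{\rm op}\le C(\kappa\beta)^C$ by Step 2. So each coordinate of $X^*$ is a standard normal variable times a factor of size at most $C(\kappa\beta)^C/\sqrt n$.

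For the matrix nodes,
$$G_i^*=\operatorname{diag}(\xi_i^*)+\operatorname{diag}(\dot x_i)\,\bar W_{i+1}^\top G_{i+1}^*\bar W_{i+1}\operatorname{diag}(\dot x_i),$$
where the second term is absent for $i=d-1$. Consequently, for all hidden nodes,
$$\|X^*\|_\infty\le\frac{Z\log^Cn}{\sqrt n},\qquad\|G_i^*\|_{\rm op}\le\frac{Z\log^Cn}{\sqrt n}.\tag{15}$$

*Step 4: second differences.* Linearize the line of (13) that defines $X$ at $\theta$, and evaluate this linearization on the actual increments of its arguments. Let $\mathcal R_X$ be $\delta X$ minus the result. The errors $\delta X-\nabla X(\theta)v$ then satisfy the linearized recursion with source terms $\mathcal R_X$. This gives the exact identity
$$\delta\zeta_d-\nabla\zeta_d(\theta)\cdot v=\mathcal R_{\zeta_d}+\sum_{X\text{ hidden}}\langle X^*,\mathcal R_X\rangle.\tag{16}$$
We bound the sources using (14).

- They vanish for $y_1,\zeta_1,G_1$ and $\xi_i$.
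- For $x_i$ and $\dot x_i$, Taylor's theorem gives $\|\mathcal R_X\|_1\le C|\delta y_i|^2\lesssim|v|^2$.
- For a scalar function $\varphi$, the remainder of $(y,w)\mapsto\varphi(y)w$ is at most $\|\varphi''\|_\infty|w||\delta y|^2+\|\varphi'\|_\infty|\delta y||\delta w|$, where $w$ is the value at the base point. Taking $\varphi=\sigma'$ and $\varphi=\sigma''$ gives $\|\mathcal R_{h_i}\|_1\lesssim|v|^2$.
- For $y_{i+1}$ and $\zeta_{i+1}$, the sources are $\delta\bar W_{i+1}\delta x_i$ and $\delta\bar W_{i+1}\delta h_i$. Their Euclidean norms are $\lesssim|v|^2/\sqrt n$, so their $\ell_1$ norms are $\lesssim|v|^2$. In particular, $|\mathcal R_{\zeta_d}|\lesssim|v|^2/\sqrt n$.
- For $G_{i+1}$, the source is $n^{-1}|\delta x_i|^2I$ plus a bounded number of five-fold products, each containing at least two increments. Bound two increments in Euclidean norm and all other factors in operator norm, where they are $\lesssim1$. This shows that the nuclear norm of the source is $\lesssim|v|^2$.

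Pairing these bounds with (15) in (16) proves (8), provided $\gamma$ is large enough.

*Step 5: the gradient of $f$.* Let $\phi_i=\partial f/\partial x_i$, so that $\phi_{d-1}=\bar W_d^\top$ and $\phi_{i-1}=\bar W_i^\top(\dot x_i\odot\phi_i)$. We have $|\phi_i|\lesssim1$ at both points. The argument of Step 3 gives $\|\phi_i(\theta)\|_\infty\le Zn^{-1/2}\log^Cn$. Moreover,
$$|\delta(\dot x_i\odot\phi_i)|\le A|\delta\phi_i|+\|\phi_i(\theta)\|_\infty|\delta\dot x_i|.$$
Together with $|\delta\bar W_i|\le|v|/\sqrt n$, backward induction bounds both $|\delta\phi_i|$ and $|\delta(\dot x_i\odot\phi_i)|$ by $Z\bar\kappa^Cn^{-1/2}(\log n)^C|v|$.

The blocks of $\nabla f$ are $(\dot x_1\odot\phi_1)u^\top$, the matrices $n^{-1/2}(\dot x_i\odot\phi_i)x_{i-1}^\top$ for $1<i<d$, and $n^{-1/2}x_{d-1}^\top$. Hence (7) follows for $\gamma$ large enough. We now fix $\gamma$, and take $n$ large enough that $\epsilon\le1$.

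*Step 6: concentration.* Both $f$ and $Nf$ are $C^2$. Letting $v\to0$ in (7) and (8) shows that their Hessians have operator norm at most $Z\epsilon$. The variable $|\nabla f|$ is tame by Lemma 8. The variable $|\nabla Nf|$ is tame by (11) and (12).

Now let $F_a=f_a$ for all $a$, or $F_a=Nf_a$ for all $a$. The gradient of $\langle\nabla F_a,\nabla F_b\rangle$ has norm at most $Z\epsilon$. By (11), this inner product differs from its mean by at most $\epsilon Z_{ab}$, with $Z_{ab}$ tame. For $\|\rho\|_m\le1$, the left side of (9) is therefore at most
$$\frac\epsilon{m^2}\sum_{a,b}|\rho_a\rho_b|Z_{ab}\le\epsilon\Big(\frac1{m^2}\sum_{a,b}Z_{ab}^2\Big)^{1/2}.$$
The last factor is tame and does not depend on $\rho$. $\square$

*Proof of Theorem 4.* By (A2), $0\le\ell(y-\ell'(y)/A)\le\ell(y)-\ell'(y)^2/(2A)$. Thus $|\ell'|^2\le2A\ell$ and $\ell(y)\le2A(1+y^2)$. By (6), the initial loss $\mathcal L_0=\mathcal L(\theta_0)$ is tame. Together with (10), this shows that $p(\Omega)\to1$ uniformly in $S$. In particular, $p(\Omega)\ge1/2$ for $n\ge C$.

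*Step 1: the training path.* We check that (2) and (3) apply, and that for $\tau\le t$,
$$\mathcal L(\theta_\tau)\le\mathcal L_0,\qquad\int_0^t|\nabla\mathcal L(\theta_\tau)|^2d\tau\le2\mathcal L_0,\qquad|\theta_\tau-\theta_0|\le\sqrt{2t\mathcal L_0}.\tag{17}$$

For the flow, (17) follows from $\frac d{d\tau}\mathcal L=-|\nabla\mathcal L|^2$ and Cauchy–Schwarz. It excludes blow-up. Since the vector field is $C^1$, the flow map is $C^1$ and injective, with positive Jacobian determinant.

For gradient descent, let $U=\{\kappa\le5,\ \mathcal L\le\log^2n\}$. Within distance $1$ of $U$, Lemma 8 gives $|\nabla f_a|,|\nabla^2f_a|\le C$, and the residual vector satisfies $\|\rho\|_m\le CL_n$. On this neighborhood we therefore have
$$|\nabla\mathcal L|,\ |\nabla^2\mathcal L|\le CL_n\le\frac1{2\eta}.$$
A step from $U$ thus has length at most $1/2$ and lowers $\mathcal L$ by at least $\frac\eta2|\nabla\mathcal L|^2$.

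Two points of $U$ with the same image are within distance $1$ of each other. The map $\eta\nabla\mathcal L$ is $\frac12$-Lipschitz on the segment between them, so they coincide. Hence the update is injective on $U$, and its Jacobian determinant there is positive.

While the iterates lie in $U$, the descent inequality gives (17) up to and including the next iterate. Since $t\le n/\log^2n$, the displacement is at most $\sqrt{2t}\log n\le2\sqrt n$. So the next iterate lies in $U$ too, and the claim follows by induction.

*Step 2: reduction to one term.* By (17) and $t\le n$, a single tame $Z$ satisfies, for all $\tau\le t$,
$$\kappa(\theta_0)+\frac{|\theta_\tau-\theta_0|}{\sqrt n}\le Z,\qquad\|\rho_\tau\|_m\le Z,\qquad|\theta_\tau-\theta_0|\le Z\sqrt t.$$
Lemma 8 then bounds $|\nabla f_a|$, $|\nabla\mathcal L|$ and $|\nabla^2\mathcal L|$ by $Z$ along the path. Equations (2)–(4) and $t\ge1$ give
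$$\log\frac{q_t(\theta_t)}{p(\theta_t)}\le Zt+\int_0^t|Ng_{\rho_\tau}(\theta_\tau)|\,d\tau.\tag{18}$$

*Step 3: interpolation.* Theorem 3 holds for all $\rho$ simultaneously, so after rescaling it applies to the random vector $\rho_\tau$. By (6) and (8),
$$|Ng_{\rho_\tau}(\theta_\tau)|\le Z\big(1+\epsilon t+\sqrt t\,|\nabla Ng_{\rho_\tau}(\theta_0)|\big).$$
Apply (9), then (5), then (9) again. Using $\sqrt\epsilon\le(\sqrt\epsilon)^\vartheta$, we obtain
$$|\nabla Ng_{\rho_\tau}(\theta_0)|\le Z\Gamma\big(|\nabla g_{\rho_\tau}(\theta_0)|+\sqrt\epsilon\big)^\vartheta.$$
By (7) and (4),
$$|\nabla g_{\rho_\tau}(\theta_0)|\le|\nabla\mathcal L(\theta_\tau)|+Z\epsilon\sqrt t.$$
By (17), the time average of $|\nabla\mathcal L(\theta_\tau)|$ is at most $Zt^{-1/2}$. Also $\sqrt\epsilon\le t^{-1/2}+\epsilon\sqrt t$. Jensen's inequality now gives
$$\frac1t\int_0^t|\nabla Ng_{\rho_\tau}(\theta_0)|\,d\tau\le Z\Gamma\,t^{-\vartheta/2}(1+\epsilon t)^\vartheta.$$
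Substituting into (18),
$$\log\frac{q_t(\theta_t)}{p(\theta_t)}\le Z\Big(t+\epsilon t^2+\Gamma\,t^{(3-\vartheta)/2}(1+\epsilon t)^\vartheta\Big).$$
The last term dominates the first because $t\ge1$. It dominates the second because $\epsilon\sqrt t\le1$ implies $\epsilon t^2\le t^{3/2}(\epsilon\sqrt t)^\vartheta=t^{(3-\vartheta)/2}(\epsilon t)^\vartheta$.

The two choices of $(\Gamma,\vartheta)$ in Theorem 2 give (a) and (c). For (b), apply (a) with $k=\max\{4,\lceil\log t\rceil\}\le n$, for which $t^{1/(k-1)}\le e^{4/3}$. Finally, $\mathbb E[Z\mid\Omega]\le2\,\mathbb E_pZ\le C$, which gives the bound on the divergence. $\square$

*Proof of Corollary 5.* The first inequality combines Theorems 1 and 4. For the second we use the standard disintegration argument [2, 4]. A change of measure and Theorem 1 give
$$\mathbb E_{S,\theta_0}\Big[e^{m\,{\rm kl}(r(\theta_t)\|R(\theta_t))}\frac{p(\theta_t)}{q_t(\theta_t)}\Big]\le2\sqrt m.$$
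By Markov's inequality, with probability at least $1-\delta/2$,
$$m\,{\rm kl}(r(\theta_t)\|R(\theta_t))\le\log\frac{q_t(\theta_t)}{p(\theta_t)}+\log\frac{4\sqrt m}\delta.$$
For each $S$, Markov's inequality with moment order $\log(4/\delta)$ gives $Z\le C\log^C(e/\delta)$ outside a set of $p$-probability $\delta/4$. After conditioning on $\Omega$, this set has probability at most $\delta/2$. A union bound completes the proof. $\square$

## D Proofs of the Lower Bounds

In this appendix, constants may also depend on the fixed activation. Both activations in Theorem 6 have the form
$$\sigma(y)=\int_0^\infty\sin(wy)\,\nu(dw)$$
for a nonzero positive measure $\nu$. For tanh, $\nu(dw)=dw/\sinh(\pi w/2)$. In part (b), $\nu=\sum_ii^{-2}2^{-ik}\delta_{2^i}$.

**Limiting Kernels** Let $K_1(s)=s$. For a centered Gaussian pair $(U,U')$ with variances $K_i(1)$ and covariance $K_i(s)$, set $K_{i+1}(s)=\mathbb E\,\sigma(U)\sigma(U')$ and $\dot K_i(s)=\mathbb E\,\sigma'(U)\sigma'(U')$. Put
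$$K=K_d,\qquad\Theta=\sum_{i=1}^dK_i\prod_{l=i}^{d-1}\dot K_l.$$
We use the following standard limits at initialization [11, 22]. For finitely many unit inputs and $n\to\infty$, the vector $(f_a)_a$ converges in law to a centered Gaussian with covariance $K(u_a\cdot u_b)$. Also $\langle\nabla f_a,\nabla f_b\rangle\to\Theta(u_a\cdot u_b)$ in probability.

Let $\hat\sigma_{i,j}$ be the coefficients of $\sigma(\sqrt{K_i(1)}\,\cdot)$ in the orthonormal Hermite basis. Then [6]
$$K_{i+1}(s)=\sum_j\hat\sigma_{i,j}^2\Big(\frac{K_i(s)}{K_i(1)}\Big)^j,\qquad\dot K_i(s)=\sum_j\frac{j\,\hat\sigma_{i,j}^2}{K_i(1)}\Big(\frac{K_i(s)}{K_i(1)}\Big)^{j-1}.$$
Thus $K(s)=\sum_jc_js^j$ and $\Theta(s)=\sum_jc_j^*s^j$ have nonnegative summable coefficients. Since $K_{i+1}'=\dot K_iK_i'$, the term $i=1$ of $\Theta$ equals $sK'(s)$. Moreover,
$$\hat\sigma_{i,1}=\sqrt{K_i(1)}\int we^{-K_i(1)w^2/2}\,\nu(dw)>0.$$
Keeping only the linear term in each layer after the first, we conclude that
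$$c_j^*\ge jc_j,\qquad c_j\ge c\,\hat\sigma_{1,j}^2.\tag{19}$$

**Training Sets** For an integer $J\ge1$ and $h\in[0,1/2]$, take $m=2J$ and
$$u_a=\Big(\sqrt{1-h},\ \sqrt h\cos\frac{\pi a}J,\ \sqrt h\sin\frac{\pi a}J\Big),\qquad z_a=(-1)^a.$$
Let $X_j$ be a random walk from $0$ whose steps are $\pm1$ with probability $h/2$ each, and $0$ otherwise. Fourier inversion on $\mathbb Z/2J\mathbb Z$ gives
$$\pi_j:=\frac1{2J}\sum_{a=1}^{2J}(-1)^a\Big(1-h+h\cos\frac{\pi a}J\Big)^j=\Pr(X_j\equiv J\bmod2J).$$
Define $V=\sum_jc_j\pi_j$ and $\mu=\sum_jc_j^*\pi_j$. The kernel matrices are circulant, so the average margin $g_z=\frac1m\sum_az_af_a$ has limiting law $\mathcal N(0,V)$ under $p$, and
$$\frac1m\sum_az_a\,\Theta(u_a\cdot u_b)=\mu z_b\qquad\text{for all }b.\tag{20}$$
By (19) and $\pi_0=0$, we have $V\le\mu$.

The idea is that training produces a margin of order one by time $1/\mu$, while the prior gives such a margin probability $e^{-c/V}$. We then choose the circle so that $V$ is much smaller than $\mu$.

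**Lemma 9.** *If $t\ge C$ and $\mu=1/t$, then $\liminf_{n\to\infty}D_{\rm KL}(q_t\|p)\ge c/V-\log2$.*

*Proof of Lemma 9.* Let $\psi(x)=1/(1+e^x)$ and $\bar\psi_\tau=\frac1m\sum_a\psi(z_af_a(\theta_\tau))$. Keep $S$ and $t$ fixed and let $n\to\infty$. The conditioning on $\Omega$ does not affect the limits, since $p(\Omega)\to1$.

By (7), $\langle\nabla f_a(\theta'),\nabla f_b(\theta'')\rangle\to\Theta(u_a\cdot u_b)$ in probability, uniformly over $\theta',\theta''$ within distance $\sqrt{2t\mathcal L_0}$ of $\theta_0$. This ball contains the path by (17). We have $\nabla\mathcal L=-\frac1m\sum_bz_b\psi(z_bf_b)\nabla f_b$. Using (20), and the mean value theorem in the discrete case, we get
$$g_z(\theta_\tau)=g_z(\theta_0)+\mu\int_0^\tau\bar\psi_{\tau'}\,d\tau'+o_P(1),\qquad\text{uniformly in }\tau\le t.\tag{21}$$

Choose a constant $M$ with $p(\mathcal L_0>M)\le1/8$ for all $S$ and $n\ge C$, and put $c_0=\psi(2+M)$. Consider the event on which $\mathcal L_0\le M$, $|g_z(\theta_0)|\le c_0/4$, and the error in (21) is at most $c_0/4$. Since $V\le1/t$, this event has probability at least $1/2$ when $t\ge C$ and $n$ is large.

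On this event, (21) gives $g_z(\theta_\tau)\le2$. Since $\ell(y,z)\ge(zy)_-$,
$$\frac1m\sum_a(z_af_a(\theta_\tau))_+\le g_z(\theta_\tau)+\mathcal L(\theta_\tau)\le2+M.$$
The function $\psi$ is decreasing, and convex on $[0,\infty)$, so $\bar\psi_\tau\ge c_0$. Then (21) gives $g_z(\theta_t)\ge c_0/2$.

The set $\mathcal E=\{g_z\ge c_0/2\}$ therefore has $q_t(\mathcal E)\ge1/2$ for large $n$, while $\limsup_np(\mathcal E)\le e^{-c_0^2/(8V)}$. Data processing gives $D_{\rm KL}(q_t\|p)\ge q_t(\mathcal E)\log(1/p(\mathcal E))-\log2$, which proves the lemma. $\square$

**Lemma 10.** *There is $c_1>0$ with the following property. Let $\omega\ge2$ and $1\le J\le\omega$ be integers such that $\omega^2\le t$ and*
$$c_1\,\omega^2\,\nu([\omega,\omega+1])^2\,e^{-9J}\ge1/t.\tag{22}$$
*Then some $h\in(0,1/2]$ gives $\mu=1/t$ and $1/V\ge c\,\omega^2t^{1-2/J}$.*

*Proof of Lemma 10.* For odd $j$, Gaussian integration by parts gives
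$$|\hat\sigma_{1,j}|=\int\frac{w^je^{-w^2/2}}{\sqrt{j!}}\,\nu(dw).$$
There are at least $\omega$ odd integers $j$ in $[\omega^2,(\omega+1)^2]$. For each of them, the function $j\log w-w^2/2$ is maximal at $\sqrt j\in[\omega,\omega+1]$, and its second derivative is at least $-4$ on that interval. By Stirling's formula, the integrand is at least $cj^{-1/4}$ there. Hence (19) gives
$$c_j^*\ge c\,\omega\,\nu([\omega,\omega+1])^2.$$

Take $h_0=J/\omega^2\le1/2$. For the same indices $j$ we have $J\le jh_0\le4J$. Counting only walks with exactly $J$ nonzero steps, all positive, we find at $h=h_0$ that
$$\pi_j\ge\binom jJ\Big(\frac{h_0}2\Big)^J(1-h_0)^j\ge2^{-J}\Big(\frac{jh_0}J\Big)^Je^{-2jh_0}\ge e^{-9J}.$$
Summing over these $j$ shows that $\mu(h_0)$ is at least the left side of (22), for a suitable $c_1$. The function $\mu(h)$ is continuous and $\mu(0)=0$. So we can fix $h\in(0,h_0]$ with $\mu(h)=1/t$.

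The event defining $\pi_j$ requires at least $J$ nonzero steps. Therefore, for every $j$,
$$\pi_j\le\binom jJh_0^J\le\Big(\frac{ej}{\omega^2}\Big)^J.$$
This is at most $t^{-2}$ for $j\le j_*:=\omega^2t^{-2/J}/e$. For $j>j_*$ we use $c_j\le c_j^*/j_*$. Since $\omega^2\le t$,
$$V\le\frac{K(1)}{t^2}+\frac\mu{j_*}\le\frac{C\,t^{2/J-1}}{\omega^2}.\qquad\square$$

*Proof of Theorem 6.* (a) We have $\nu([\omega,\omega+1])\ge e^{-\pi(\omega+1)/2}$. Take $J=\omega=\lfloor(\log t)/13\rfloor$. Since $9+\pi<13$, the hypotheses of Lemma 10 hold for large $t$. Also $t^{2/J}\le C$. Lemmas 9 and 10 give the lower bound $c\,t\log^2t$.

(b) For $\omega=2^i$ we have $\nu([\omega,\omega+1])\ge i^{-2}\omega^{-k}$. Take $J=\lceil\sqrt{\log t}\,\rceil$, and let $\omega=2^i$ be the largest power of two with $c_1i^{-4}\omega^{2-2k}e^{-9J}\ge1/t$. Then $\omega^2=t^{1/(k-1)-o(1)}$, so the hypotheses of Lemma 10 hold for large $t$. Since $t^{2/J}=t^{o(1)}$, Lemmas 9 and 10 give the lower bound $t^{k/(k-1)-o(1)}$. $\square$

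*Proof of Proposition 7.* By symmetry, take the label to be $+1$. The derivation of (21) applies with $m=1$ and $\mu=\Theta(1)$. By Grönwall's inequality, $f(\theta_t)$ converges in law to $Y_t$, where $\dot Y=\Theta(1)\psi(Y)$ and $Y_0\sim\mathcal N(0,K(1))$.

The path $Y$ is increasing, and $\psi\ge1/2$ on $(-\infty,0]$. So $Y_t\le0$ forces $Y_0\le-\Theta(1)t/2$. For $\mathcal E=\{f\le0\}$, this gives
$$\limsup_nq_t(\mathcal E)\le\exp\Big(-\frac{\Theta(1)^2t^2}{8K(1)}\Big).$$
On the other hand, $0\le r\le1$ and the symmetry of $f$ under $p$ give $p_\lambda(\mathcal E)\ge e^{-\lambda}/2$. By Cauchy–Schwarz, $1+D_{\chi^2}(p_\lambda\|q_t)\ge p_\lambda(\mathcal E)^2/q_t(\mathcal E)$, and the claim follows. $\square$
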